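# POSITIVE REALIZATION OF SECOND MOMENTS BY HIDDEN MARKOV MODELS OF UNRESTRICTED ORDER IS UNDECIDABLE

Claude

*Autonomous unpublished manuscript*

Subspace methods for hidden Markov models (HMMs) fit a linear system to second moments, and leave open how to represent these moments by transition and emission probabilities. We prove that, when the number of hidden states is not prescribed, no algorithm decides whether an exact representation exists. This holds for one fixed (large) alphabet and for rational covariances that vanish beyond one fixed lag. It holds even when all pair probabilities are positive, the spectral density has maximal rank at every frequency, and some stationary process is known to have the given moments. Each of our instances is realized either by an HMM with strictly positive matrices or by no HMM at all. Consequently, the number of states needed has no computable bound, although the linear dimension is bounded, and the realizable moments do not form a semialgebraic set.

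*AMS subject classifications.* Primary 62M09, 93B15; secondary 60G10, 62M10, 03D35.

*Key words and phrases.* Hidden Markov model, positive realization, second moments, subspace estimation, pairwise independence, undecidability.

**1. Introduction.** An HMM with finite output alphabet can be written as a linear state-space model, and it has an innovation representation [4]. Andersson and Rydén [3] used this to show that a noniterative subspace algorithm consistently estimates the system matrices, up to a change of basis. Their algorithm uses only the covariances of the indicator vectors of the observations, that is, the joint laws of pairs $(y_0,y_r)$. Its output need not consist of probabilities. The main difficulty they leave open is the positive realization problem: to represent a second-moment function by stochastic matrices.

If the number of states is prescribed, this is a finite system of polynomial equations and inequalities, solvable in principle by Tarski's procedure [18]. Positive realizations may, however, require more states than linear ones. The underlying questions are therefore which second-moment functions belong to some HMM, and how many states are needed. For Gaussian models, spectral factorization answers both. One might hope for a comparable answer for HMMs, at least for well-behaved covariances.

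We show that there is none. Let $\mathcal W$ be a recursively enumerable set of integers $\nu\ge2$, for instance one encoding the halting problem. We construct a fixed two-parameter affine family of moving-average covariances, and evaluate it at the points

$$(1/\nu,\;e_\nu),\qquad e_\nu=\frac{1}{\nu(2^\nu-1)} .$$

At each of these points the pair probabilities are positive, the spectral density has maximal rank, and some stationary process has the given moments. If $\nu\in\mathcal W$, the moments belong to an HMM with strictly positive transition and emission matrices. If $\nu\notin\mathcal W$, they belong to no HMM, even a reducible or periodic one. The result concerns exact realization on a large alphabet; see Section 8 for its limits.

The closest earlier work is of three kinds. For a scalar impulse response, nonnegativity and a simple, strictly dominant pole suffice for a positive realization in some dimension [2], while realizability within a prescribed order is complete for the existential theory of the reals [13]. For the realization of the full law of a process by an HMM, see [1]. That problem involves products of noncommuting matrices, a classical source of undecidability [16], whereas our data are a finite list of covariances followed by zeros. Finally, the realization of pair correlations by arbitrary processes goes back to McMillan [14]; see also [12]. Extension problems for local marginals are undecidable on $\mathbf Z^d$, $d\ge2$, but on $\mathbf Z$ consistent marginals on an interval always extend to a Markov chain [6, 7]. In particular, our problem would be a linear program if only finitely many lags were prescribed. All the difficulty comes from requiring the remaining covariances to vanish.

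The proof rests on the fact that pairwise independence, combined with local rules, can enforce long-range identities. Section 2 fixes notation. Section 3 encodes a counter machine in an exponentially decaying pair energy, and Section 4 uses pairwise independence to turn this energy into a local average. Section 5 gives local rules that exclude all HMMs. Section 6 expresses the rules through pair probabilities, borrowing secret sharing from cryptography [5, 10, 17]. The main results are in Section 7, and Section 8 discusses them.

**2. Notation.** An HMM with $n$ states and $\ell$ letters consists of column stochastic matrices $A$ ($n\times n$) and $C$ ($\ell\times n$), and a probability vector $\pi$ with $A\pi=\pi$. We call it *strictly positive* if all entries of $A$ and $C$ are positive. A process is the output of an HMM if and only if it is a function of a stationary finite Markov chain, and we then call the process itself an HMM. A function of a finite sliding window of an HMM is again an HMM.

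For a stationary process put $P_r(a,b)=\mathbb P(y_0=a,y_r=b)$, $r\ge1$. For an HMM,

$$P_r=C\operatorname{diag}(\pi)(A^r)^\top C^\top. \tag{2.1}$$

Uniform marginals will suffice. Let $U=\ell^{-2}\mathbf 1\mathbf 1^\top$. A *second-moment function of range $q$* is a sequence $P=(P_r)_{r\ge1}$ of nonnegative $\ell\times\ell$ matrices with all row and column sums $1/\ell$, and with $P_r=U$ for $r>q$. A stationary process with these pair laws *realizes* $P$. Up to a constant factor, the spectral density is

$$\Phi(\theta)=\ell^{-1}I-U+\sum_{r=1}^q\{(P_r-U)e^{-ir\theta}+(P_r-U)^\top e^{ir\theta}\}.$$

Always $\Phi(\theta)\mathbf 1=0$. We call $P$ *regular* if all its entries are positive and $\Phi(\theta)$ is positive definite on $\mathbf 1^\perp$ for every $\theta$. By spectral factorization, the centred covariances then have a linear innovation representation of dimension at most $q(\ell-1)$.

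A *system* is a finite directed graph with edge set $\Omega$. A *path* is a sequence $(\omega_t)_{t\in I}$ of consecutive edges indexed by an interval $I$, and a *stationary path* is a stationary random path indexed by $\mathbf Z$. We describe systems by finite-valued tracks subject to rules that can be checked with finite memory. This memory, and any bounded number of neighbouring symbols, are understood to be stored in the edges.

A *label* is a function $\lambda$ from $\Omega$ to a finite set $\Lambda$. We write $\lambda_t=\lambda(\omega_t)$, and likewise for other functions on $\Omega$. The labels are *white* if they are uniform on $\Lambda$ and pairwise independent.

**3. Counter machines and pair energies.** A *pair energy* assigns to each finite path the number

$$H(I)=\sum_{t\in I}g(\omega_t)+\sum_{j}a_j\sum_{s,t\in I,\ s\le t}\kappa_j(\omega_s)\kappa_j'(\omega_t)B_j^{\,s-t}. \tag{3.1}$$

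Here $j$ runs over a finite set, $g$ and $a_j$ are rational, $\kappa_j,\kappa'_j$ are integer-valued, and the $B_j\ge2$ are integers. The *energy density* of a stationary path is $\lim\mathbb EH(I)/|I|$. Put

$$\sigma_\nu=\frac34\sum_{k\ge1}k2^{-k\nu},\qquad \alpha_\nu=\frac1{2^\nu-1}+\nu\sigma_\nu .$$

These numbers are positive and bounded in $\nu$, and

$$\alpha_\nu/\nu-\sigma_\nu=e_\nu. \tag{3.2}$$

Fix a recursively enumerable set $\mathcal W\subset\{2,3,\ldots\}$.

PROPOSITION 1. *There are a system, a function $\chi:\Omega\to\{0,1\}$, a pair energy $H$ and a constant $K_1$ such that the following hold for every $\nu\ge2$.*

(a) *The pairs $(\mathbb E\chi_0,\text{energy density})$ of stationary paths include $(0,0)$, $(1,1)$ and $(1/\nu,e_\nu)$. If $\nu\in\mathcal W$, they also include $(1/\nu,e)$ for some $e<e_\nu$.*

(b) *If $\nu\notin\mathcal W$, every finite path satisfies*

$$H(I)\ge\alpha_\nu\sum_{t\in I}\chi_t-\sigma_\nu|I|-K_1 .$$

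PROOF. By [15], there is a deterministic machine with finitely many nonnegative counters which, started from counters $(\nu,0,\ldots,0)$ with $\nu\ge2$, halts exactly when $\nu\in\mathcal W$. Its control state and the set of counters equal to zero determine the next state and an increment in $\{-1,0,1\}$ for each counter. We may assume that the initial state is never re-entered and that the state records the step number modulo 4, called its *colour*. We may also assume that halting occurs only at colour 3.

*The system.* One track carries an arbitrary binary sequence $\chi_t$, whose ones are called marks. On another track, time is divided into *rows*. Each row contains one pointer for each counter, and all its cells carry a common tag, consisting of a control state and a zero pattern. The value of a counter is the number of cells of the row to the left of its pointer if the colour is even, and to the right if it is odd. The rules are as follows.

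- The zero pattern agrees with the counter values.
- The state in the next row is the successor prescribed by the tag, except that a halting row is followed by an initial row.
- An initial row begins at a mark and has its first pointer on the next mark. Its other counters are zero.

These rules need only finite memory. They allow an infinite stretch with no row boundary and no pointer.

*The energy of the rows.* Let $L_i$ be the length of row $i$. For a given counter, let $l_i$ and $r_i$ be the numbers of cells to the left and right of its pointer. Let $\delta_i$ be its prescribed increment if the colour is odd, and minus the increment otherwise. Each nonhalting row receives the *penalty*

$$(2^{-L_i}-2^{-L_{i+1}})^2+\sum_{\text{counters}}(2^{-r_i-\delta_i}-2^{-l_{i+1}})^2. \tag{3.3}$$

This vanishes exactly when the next row has the same length and the correct counter values. Otherwise it is at least $4^{-L_{i+1}-1}$. Each halting row receives the *reward* $-4^{-L_i-1}$, and every row pays the *rent* $R\,8^{-L_i}$, with $R$ chosen below.

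After expanding the squares, each term has the form $aB^{s-t}$ with $B\in\{2,4,8\}$ and $s\le t$. Here $s$ is the first cell, the last cell or a pointer of some row, $t$ is such a cell of the same or the next row, and $a$ is determined by the tag at $s$. For each kind of term and each colour, let $\kappa$ equal $a$ on the source cells of that colour and zero elsewhere. Let $\kappa'$ indicate the target cells of the appropriate colour. After taking out denominators, we obtain a pair energy $H^{\rm row}$.

Besides the intended terms, $H^{\rm row}$ contains spurious ones, whose target lies $4j$ rows too far to the right, $j\ge1$. If the source is in row $i$, then $t-s\ge L_{i+1}+L_{i+2}+L_{i+3}+j$. Let $R$ be the sum, over the kinds of penalty and reward terms, of the largest $|a|$. The spurious penalty and reward terms with source in row $i$ have total absolute value at most

$$R\,2^{-L_{i+1}-L_{i+2}-L_{i+3}}\le\frac R3\sum_{j=1}^38^{-L_{i+j}} .$$

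Whenever such a term occurs in a finite path, these three rows are complete, so the rents cover it. The spurious rent terms are positive. Only boundedly many intended terms involve the two incomplete rows at the ends. Hence, up to a constant, $H^{\rm row}(I)$ is at least the sum of the penalties between complete rows and the rewards of complete rows.

*The energy of the marks.* Put $H^{\rm mark}(I)=\sum_{s<t}\chi_s\chi_t2^{s-t}$ and $H=H^{\rm row}+H^{\rm mark}$. A convex repulsion favours equal spacing (cf. [9]). We need the following quantitative form. For integers $r$ and $k$,

$$2^{-r}\ge2^{-k\nu}\{1-\tfrac34(r-k\nu)\}+\tfrac182^{-r}\,1\{r\ne k\nu\}.$$

Indeed, $\frac782^{-j}\ge1-\frac34j$ for all integers $j\neq0$. Suppose $I$ contains $m$ marks, and apply the inequality to the distance from each mark to its $k$th successor. There are at least $m-k$ such distances, with sum at most $k|I|$. Summing over $k$, and keeping the last term only for $k=1$, gives

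$$H^{\rm mark}(I)\ge\alpha_\nu m-\sigma_\nu|I|-\sum_{k\ge1}k(1+k\nu)2^{-k\nu}+\frac18\sum_{r\ne\nu}2^{-r}. \tag{3.4}$$

The last sum runs over the gaps $r$ between consecutive marks in $I$. The preceding sum is bounded in $\nu$.

*Proof of* (b). Every complete halting row, except possibly the first, ends a run of complete rows that begins with an initial row. These runs are disjoint. Let $L$ be the length of the halting row.

If the run contains a nonzero penalty, consider the last one. It leads into a row of length $L$, so it is at least $4^{-L-1}$ and covers the reward. Otherwise the run is a correct halting computation whose input is a gap $r<L$. Since $\nu\notin\mathcal W$, we have $r\ne\nu$, and the term $2^{-r}/8$ in (3.4) covers the reward. The first halting row costs at most 1. This proves (b).

*Proof of* (a). Paths with no row boundaries or pointers, and with no marks, all marks, or marks of period $\nu$, give the first three points. If $\nu\in\mathcal W$, take marks of period $\nu$ and repeat the halting computation periodically, in rows whose length $L$ is a large multiple of $\nu$. Each repetition adds $-4^{-L-1}+O(8^{-L})$ to the energy, which is negative for large $L$. A uniform random shift makes these paths stationary. $\square$

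**4. Measuring a pair energy locally.** An *extension* of a system is obtained by adding tracks and rules. The next construction uses the carries that arise when random digits are added (cf. [8]).

PROPOSITION 2. *A system with a pair energy $H$ has an extension with a label $\lambda$, a rational function $f$ on its edges, and functions $W_r$ on $\Lambda^2$ with $|W_r|=O(2^{-|r|})$, having the following properties. Put $Y(I)=\sum_{s,t\in I}W_{t-s}(\lambda_s,\lambda_t)$.*

(a) *$\mathbb EY(I)=0$ for every white $\Lambda$-valued sequence.*

(b) *Uniformly over finite paths, $\sum_{t\in I}f_t+Y(I)=H(I)+O(1)$.*

(c) *Every stationary path $\omega$ of the original system has a stationary extension whose labels are white conditionally on $\omega$. Moreover, $\mathbb E[f_0\mid\lambda_s,\lambda_t]$ equals the energy density whenever $s<t\le0$.*

PROOF. Consider one double sum $\sum_{s\le t}\kappa_s\kappa'_tB^{s-t}$ in (3.1). Add a *forward channel*, consisting of digits $d^1_t,d^2_t,d^3_t\in\{0,\ldots,B-1\}$ and an integer carry $u_t$, and a *backward channel* with primed variables. The rules are

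$$Bu_t=u_{t-1}+d^1_t+d^2_t+d^3_t-\kappa_t,\qquad Bu'_t=u'_{t+1}+d'^1_t+d'^2_t+d'^3_t-\kappa'_t .$$

The carries are restricted to have absolute value at most $3+\max|\kappa|+\max|\kappa'|$, a bound that both recursions preserve. The label at time $t$ lists $(d^1_{t-1},d^2_{t-2},d^3_{t-3})$ for every channel, forward or backward, of every double sum.

Put $\zeta_t=d^1_t+d^2_t+d^3_t-3(B-1)/2$ and $\bar u_t=u_t-3/2$, and similarly with primes. Then

$$\zeta_t=\kappa_t+B\bar u_t-\bar u_{t-1},\qquad \zeta'_t=\kappa'_t+B\bar u'_t-\bar u'_{t+1}.$$

Telescoping first in $s$ and then in $t$, with all indices in $I$, gives

$$\sum_{s\le t}\zeta_s\zeta'_tB^{s-t}=\sum_{s\le t}\kappa_s\kappa'_tB^{s-t}+B\sum_t(\bar u_t\zeta'_t+\kappa_t\bar u'_t)+O(1). \tag{4.1}$$

Let $f_t$ be $g(\omega_t)$ plus the sum, with weights $a_j$, of the terms $-B(\bar u_t\zeta_t'+\kappa_t\bar u_t')$.

To define $Y$, expand the left side of (4.1) into products of centred digits and read each digit from the label containing it. Keep the products whose two labels have times in $I$, and sum with weights $a_j$. The shifts by at most three steps change the total by $O(1)$, which proves (b). Each product involves two distinct coordinates of one label or coordinates of two different labels, which proves (a).

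For (c), construct a forward channel by choosing $(d^1_t,d^2_t)$ uniformly, independently of all of $\omega$ and of the channel's past. The rule then determines $d^3_t$ and $u_t$. A stationary version is obtained by starting with carry zero, averaging over shifts and taking a weak limit. The stated independence is a linear condition on cylinder probabilities, so it passes to the limit. Construct backward channels in reverse time, and take all channels conditionally independent given $\omega$.

Given $\omega$ and the preceding steps of a channel, its three current digits are uniform subject to their sum modulo $B$. Any two of them are therefore independent and uniform. Two different labels contain distinct digits, and at most two from any step of a channel. Successive conditioning shows that the labels are white given $\omega$.

If $s<t\le0$, all digits in $\lambda_s,\lambda_t$ have negative times. In a backward channel they are generated after $(\bar u'_0,\zeta'_0)$. So, given $\omega$, this pair is independent of $(\lambda_s,\lambda_t,\bar u_0)$. Since $\mathbb E[\zeta'_0\mid\omega]=0$, we get $\mathbb E[f_0\mid\omega,\lambda_s,\lambda_t]=\mathbb E[f_0\mid\omega]$. As $(\lambda_s,\lambda_t)$ is independent of $\omega$, it follows that $\mathbb E[f_0\mid\lambda_s,\lambda_t]=\mathbb Ef_0$. By (a) and (b), this is the energy density. $\square$

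**5. Excluding Markov chains.** We next use the classical pairwise independent sequence obtained by reducing a random arithmetic progression modulo a constant (cf. [11]).

PROPOSITION 3. *There is a system with labels in $\{-1,1\}$ that has a stationary path with white labels, but in which no such path is an HMM.*

PROOF. Start with a track $c_\tau\in\{0,1,2\}$ and a family $\mathcal B$ of six tracks with values $\pm1$. Three of the six are denoted $w,b,b'$, and the other three are unconstrained. The rules are

$$w_{\tau+1}=(-1)^{c_\tau}w_\tau,\qquad v_\tau:=c_{\tau+1}-c_\tau=(b_\tau+b'_\tau)/2 .$$

For a stationary track $u$, write $R_u(r)=\mathbb Eu_0u_r$.

*A reference process.* Let $\alpha,\beta$ be independent and uniform on $[0,2)$. Put $k_\tau=\lfloor\alpha\tau+\beta\rfloor$, $c_\tau=k_{\tau+1}-k_\tau$ and $w_\tau=(-1)^{k_\tau}$. The variables $\alpha\tau+\beta$ modulo 2 are stationary, uniform and pairwise independent. Hence $w$ is white. Also, $-v$ is the second difference of the fractional parts $G_\tau$ of $\alpha\tau+\beta$. So $|v_\tau|\le1$ and $R_v=\rho$, where

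$$\rho(0)=\tfrac12,\qquad\rho(\pm1)=-\tfrac13,\qquad\rho(\pm2)=\tfrac1{12},$$

and $\rho$ vanishes elsewhere. When $v_\tau=0$, choose $b_\tau=-b'_\tau$ by an independent fair coin. Then $R_b=R_{b'}=\rho$ at nonzero lags.

For $|\theta|\le1/2$, there is a stationary sign sequence with covariance $\theta$ at lags $\pm k$ and zero at all other nonzero lags. To obtain one, divide time into blocks of length $2k$ with uniform phase, pair the sites $k$ apart within each block, and use independent centred pairs with correlation $2\theta$. Choose the three unconstrained tracks in this way, with $(k,\theta)=(1,\frac13),(1,\frac13),(2,-\frac16)$. The reference process then satisfies

$$\sum_{u\in\mathcal B}R_u(r)=0\qquad(r\ne0). \tag{5.1}$$

*The system.* For arbitrary stationary tracks obeying the rules, define the even function

$$D(r)=R_v(r)-\frac16\sum_{u\in\mathcal B}\sum_s\rho(s)R_u(r+s).$$

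Under (5.1), $D=R_v-\rho$. Expanding $v=(b+b')/2$ and clearing denominators gives a fixed list of pairs $(u^j,\tilde u^j)$, $0\le j<m$, of signed time shifts of tracks in $\mathcal B$, such that $\sum_j\mathbb Eu^j_0\tilde u^j_r$ is a fixed positive multiple of $D(r)$. We can arrange that all six tracks occur equally often in the list. To do so, repeat the list four times and append couples $(u,u),(u,-u)$ as needed.

Now let each step $\tau$ occupy a frame of $2m$ time units, counted by a phase track. Add signs $\epsilon_0,\ldots,\epsilon_{m-1}$ that are required to be constant in time. The labels at positions $j$ and $m+j$ of frame $\tau$ are $\epsilon_ju^j_\tau$ and $\epsilon_j\tilde u^j_\tau$.

A stationary path, conditioned on a frame starting at time 0, gives stationary tracks. Its label correlation at lag $2mr$ is $\frac16\sum_{u\in\mathcal B}R_u(r)$. At lag $2mr+m$ it is a positive multiple of $D(r)+D(r+1)$. For the reference process these correlations vanish at nonzero lags. Independent fair signs $\epsilon_j$ make the mean and all other correlations vanish too. The labels are then white.

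*No HMM is possible.* Take any stationary path with white labels. Then (5.1) holds, so every track in $\mathcal B$ has a bounded spectral density. Thus $R_w(r)$ and $R_v(r)$ tend to zero. Since also $D(r+1)=-D(r)$, we get $D=0$, that is, $R_v=\rho$.

For $r\ge1$, consider the integer $S=\sum_{i=0}^{r-1}\sum_{j=0}^{2r-1}v_{i+j}$. Its second moment is the same as for the reference process, where $S=-(G_{3r}-G_{2r}-G_r+G_0)$. So $\mathbb ES^2=1/3$. The rules give $(-1)^S=w_0w_rw_{2r}w_{3r}$, whence

$$\mathbb E\,w_0w_rw_{2r}w_{3r}\ge1-2\mathbb ES^2=\tfrac13. \tag{5.2}$$

Suppose the path is an HMM. Then $w$ is a function of a stationary finite Markov chain. Let $r\to\infty$ through the multiples of the periods of all its recurrent classes. The $r$-step transition operator converges to the orthogonal projection $\Pi$, in $L^2$ of the stationary law, onto functions constant on cyclic classes. Hence $\|\Pi w\|^2=\lim R_w(r)=0$. Conditioning on the chain up to time $2r$ now shows that the left side of (5.2) tends to zero, a contradiction. $\square$

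Apply Proposition 2 to the system of Proposition 1, and take the product with the system of Proposition 3. From now on, $\Omega$ denotes the edges of this product and $\lambda$ the pair of labels. Call $(\rho,e)\in\mathbf R^2$ *attainable* if some stationary path with white labels satisfies

$$\mathbb E[\chi_0\mid\lambda_s,\lambda_t]=\rho,\qquad\mathbb E[f_0\mid\lambda_s,\lambda_t]=e\qquad(s<t\le0). \tag{5.3}$$

The attainable set is convex, by taking mixtures. Choosing the two factors independently shows that it contains the points of Proposition 1(a). If $e<e_\nu$, then $(1/\nu,e_\nu)$ is interior to the triangle with vertices $(0,0)$, $(1,1)$ and $(1/\nu,e)$.

Choose a sufficiently large integer $K\ge1$, independent of $\nu$, which bounds $|f|$, all $\alpha_\nu$, and $\sum_r(|r|+1)\max|W_r|$. We have shown the following.

(S1) The point $(1/\nu,e_\nu)$ is attainable. If $\nu\in\mathcal W$, so is every point in a neighbourhood of it.

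(S2) If $\nu\notin\mathcal W$, every finite path satisfies $\sum_If_t\ge\alpha_\nu\sum_I\chi_t-\sigma_\nu|I|-Y(I)-K$.

(S3) No stationary path with white labels is an HMM.

**6. The second-moment functions.** We need pair laws that enforce the rules of this system, the whiteness of its labels, and the values of $\mathbb E\chi_0$ and $\mathbb Ef_0$. They must reveal nothing else, since we have to write them down without knowing the halting computation. We use polynomial secret sharing [17], local multiplication of shares [5], and consistency checks between two parties at a time, as in [10]. To obtain regular moments, we let some of the checks fail deliberately.

6.1. *Equations and tests.* For $\omega\in\Omega$ and $d\in\{0,1\}$, put

$$\vartheta(\omega,d)=\frac12+\frac{f(\omega)+5K(1-2d)}{12K}\in[0,1]. \tag{6.1}$$

Choose $N\ge1$ such that $N\vartheta$ is always an integer. Let $\Omega'$ consist of all $(\omega,d,a,b)$ with $a,b\in\{0,1\}^{\{0,\ldots,N\}}$ such that

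- $a_0=b_0$ if and only if $\chi(\omega)=1$;
- $a_j=b_j$ for exactly $N\vartheta(\omega,d)$ of the indices $1\le j\le N$.

Let $\mathbf F$ be a prime field with more than five elements, large enough to contain copies of $\Lambda$ and of the vertex set. A *secret* is a vector

$$\xi=(x,z,z',\eta)\in\mathbf F^{\Omega'}\times\mathbf F^{m\times3}\times\mathbf F^m\times\mathbf F,$$

with $m$ chosen below. We identify elements of $\Omega'$ with unit vectors $x$, and extend $\mathbf F$-valued functions on $\Omega'$ to linear forms in $x$.

At each time $t$ there are the following *data nodes*: five share nodes with values $\xi_t(1),\ldots,\xi_t(5)$ in the space of secrets, one label node with value in $\Lambda$, and $2N+2$ bit nodes. Let $\gamma_i\in\mathbf F$ satisfy $p(0)=\sum_{i=1}^5\gamma_ip(i)$ for polynomials of degree at most 4, and put $\xi_t=\sum_i\gamma_i\xi_t(i)$. The *equations at time $t$* are these.

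(E1) In each coordinate, the five shares are the values at $1,\ldots,5$ of a polynomial of degree at most 2. This gives two linear equations per coordinate.

(E2) The secret $\xi_t$ satisfies $x_ix_j=0$ for $i\ne j$, $\sum x_i=1$, $\sum z'_k=1$ and $\eta\sum z_{jh}=d(x)$.

(E3) The values of the label and bit nodes are $\lambda(x_t)$, $a_j(x_t)$ and $b_j(x_t)$.

(E4) The end vertex of $x_t$ equals the start vertex of $x_{t+1}$.

A polynomial $p(\xi_t)$ of degree at most 2 is always to be read as $\sum_i\gamma_ip(\xi_t(i))$. This is its true value if $p$ is affine or if (E1) holds. Each equation thus says that a sum of *contributions* is zero, each contribution being a function of the value of one node.

The number of equations is $8m$ plus a constant. Fix $m$ so that this is at most $m^2$, pad with trivial equations, and write the equations as $p_{jk}=0$, $1\le j,k\le m$. The *tests at time $t$* are the $6m^2$ expressions

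$$p_{jk}+z_{jh}z'_k\qquad\text{and}\qquad z_{jh}z'_k,\qquad h=1,2,3. \tag{6.2}$$

The *participants* of every such test are all data nodes of time $t$ and the share nodes of time $t+1$. Some may contribute zero. The *total* of a test is the sum of the contributions.

6.2. *Links and letters.* Give each test at time $t$ three *check nodes* of its own, also assigned to time $t$. Join each participant to each of them by a *test link*. A test link has a *port* at either end, holding an element of $\mathbf F$.

A state of a data node consists of its value and its ports, subject to the condition that its three ports in each test add up to its contribution. A state of a check node consists of its ports, which must add up to zero. We also join the bit nodes $a_j$ and $b_j$ of the same time by *output link* $j$, whose ports are the two bits. A link *agrees* if its ports are equal, and *fails* otherwise. Note that

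$$\text{a test with no failing link has total zero.} \tag{6.3}$$

Under the uniform law on the states of a node, its ports are uniform and pairwise independent. The value of a data node is uniform as well.

Number the nodes of one time by $i=1,2,\ldots$, with the label node first. The observed letter is

$$y_t=(\text{state of node }i\text{ of time }t+4^i)_{i},$$

and the alphabet is the product of the state sets. Every sequence of letters determines the states of all nodes.

Call two nodes *near* if their times differ by at most one. No two nodes within a letter are near. In $(y_0,y_1)$, near nodes have the same number and are not linked. For $r\ge2$, the pair $(y_0,y_r)$ contains at most one near pair, because the differences $4^i-4^j$, $i\ne j$, are distinct multiples of 4. Hence each link $\varepsilon$, taken modulo time shifts, appears at its own lag $r_\varepsilon$. Let $q$ be the largest of these lags.

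For a vector $c=(c_\varepsilon)$ with entries in $[0,1]$, define $P(c)$ as follows. At lag $r_\varepsilon$, the link $\varepsilon$ agrees with probability $c_\varepsilon$, and $(y_0,y_r)$ is uniform conditionally on agreement and conditionally on failure. At all other lags, $P_r=U$. This is a second-moment function of range $q$, affine in $c$ with rational coefficients. It is identically $U$ at the point $c^0$ with entries $1/|\mathbf F|$ for test links and $1/2$ for output links.

Let $\mathcal C$ be the set of $c$ for which some stationary process realizes $P(c)$. It is convex.

PROPOSITION 4. (a) *If all $c_\varepsilon\in(0,1)$, then $P(c)$ is regular.*

(b) *The point $c^0$ is interior to $\mathcal C$.*

(c) *If $c$ is interior to $\mathcal C$, then a strictly positive HMM realizes $P(c)$.*

PROOF. (a) The entries are clearly positive. Put $\beta_\varepsilon=(c_\varepsilon-c^0_\varepsilon)/(1-c^0_\varepsilon)\in(-1,1)$. Let $\phi$ be a centred complex function of a uniform letter. Let $\phi_\varepsilon,\phi'_\varepsilon$ be its conditional expectations given the two ports of type $\varepsilon$, viewed as functions on their common range. The covariance of $\phi(y_0)$ and $\phi(y_{r_\varepsilon})$ has modulus $|\beta_\varepsilon\langle\phi_\varepsilon,\phi'_\varepsilon\rangle|$.

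All ports in a letter are pairwise independent, so Bessel's inequality gives $\sum_\varepsilon(\|\phi_\varepsilon\|^2+\|\phi_\varepsilon'\|^2)\le\|\phi\|^2$. Therefore $\phi^*\Phi(\theta)\phi\ge(1-\max|\beta_\varepsilon|)\|\phi\|^2$.

(b) Fix $\varepsilon$. Couple the two ends of each link of that type as prescribed, independently over time, and make all other nodes independent and uniform. This realizes any value of $c_\varepsilon$, with the other entries as in $c^0$. Now use convexity.

(c) Take a process realizing $P(c')$. Concatenate independent samples of length $T>q$ from it, with uniform phase. This is an HMM, whose state is the current block and the position within it. Discard states of probability zero, and replace its matrices by

$$(1-\delta)A+\delta\pi\mathbf 1^\top,\qquad(1-\delta)C+\delta\ell^{-1}\mathbf 1\mathbf 1^\top .$$

The resulting HMM is strictly positive. By (2.1), its pair laws are

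$$U+(1-r/T)_+(1-\delta)^{r+2}\{P_r(c')-U\}. \tag{6.4}$$

Choose $c'_\varepsilon-c^0_\varepsilon=(c_\varepsilon-c^0_\varepsilon)/\{(1-r_\varepsilon/T)(1-\delta)^{r_\varepsilon+2}\}$. For large $T$ and small $\delta>0$, we have $c'\in\mathcal C$, and (6.4) equals $P_r(c)$. $\square$

6.3. *Encoding a stationary path.* Let $M$ be the number of test links per unit time. Define $c(\rho,e,p)$ by

$$c_\varepsilon=\begin{cases}1-2p/M,&\varepsilon\text{ a test link},\\ \rho,&\varepsilon\text{ output link }0,\\ \frac12+\{e+5K(1-2p)\}/(12K),&\varepsilon\text{ any other output link}.\end{cases}$$

PROPOSITION 5. *If $(\rho,e)$ is attainable and $0\le p\le1$, then $c(\rho,e,p)\in\mathcal C$.*

PROOF. Take a stationary path $\omega$ with white labels satisfying (5.3). Make the following choices with fresh randomness at each time.

Choose $d=1$ with probability $p$. Choose the set of agreeing indices in $\{1,\ldots,N\}$ uniformly among sets of size $N\vartheta(\omega_t,d)$, and choose $a$ uniformly. This determines $b$ and the unit vector $x$.

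If $d=0$, put $z=0$ and $\eta=0$, and let $z'$ be a fixed unit vector. If $d=1$, choose $(j,k,h)$ and $g\in\mathbf F\setminus\{0\}$ uniformly. Put $z_{jh}=g$, $z'_k=1$ and $\eta=1/g$, with all other entries of $z,z'$ zero.

Share the secret by a uniform polynomial of degree at most 2 with constant term $\xi_t$, and define the label and bit nodes by (E3). All equations now hold. If $d=0$, all tests have total zero. If $d=1$, exactly two have total $g$ and the rest have total zero.

In each test, select one link uniformly. Choose a matrix over $\mathbf F$, with one row per participant and three columns, uniformly subject to the following conditions. The row sums are the contributions, the column of the selected link sums to the total of the test, and the other columns sum to zero. Give the rows to the participants. Subtract the total from the selected entry, and give the resulting columns to the check nodes. Each test link then fails with probability $2p/M$, and when it fails its port difference is uniform on $\mathbf F\setminus\{0\}$.

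This defines a stationary process $y$. We compute the law of $(y_0,y_r)$. Since no two nodes within a letter are near, this pair contains at most two lines (rows or columns) of each matrix and at most two shares of each secret.

For a uniform matrix with prescribed line sums, and with at least three rows and columns, any two lines are uniform subject only to their own sums and to their common entry, if they have one. Indeed, every such choice can be completed, and an affine map between finite affine spaces sends the uniform law to the uniform law on its image. So, given all node values and selected links, the visible ports are uniform subject to the conditions at each node and to the port difference of the visible link, if there is one. Also, the visible shares are independent and uniform given the secrets.

The two visible labels are independent and uniform, and are independent of the port differences of test links. Given $\omega$, these differences and the agreement pattern, the visible bits are independent and uniform, except when they include both ends of an output link. In that case those two bits are uniform subject to agreeing or failing.

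Since the label node has number 1, the times of the two visible labels do not exceed the time of such an output link. By (5.3) and (6.1), its conditional probability of agreement given these labels is the corresponding entry of $c(\rho,e,p)$. Thus $(y_0,y_r)$ has law $P_r(c(\rho,e,p))$. $\square$

**7. Undecidability.**

THEOREM 1. *For every recursively enumerable $\mathcal W\subset\{2,3,\ldots\}$ there are integers $\ell,q$ and rational $\ell\times\ell$ matrices $Q_r,Q'_r,Q''_r$, $1\le r\le q$, such that*

$$P^{(\nu)}_r=Q_r+\frac1\nu\,Q'_r+\frac1{\nu(2^\nu-1)}\,Q''_r\quad(r\le q),\qquad P_r^{(\nu)}=U\quad(r>q),$$

*has the following properties for every $\nu\ge2$.*

(i) *$P^{(\nu)}$ is a regular second-moment function, and some stationary process realizes it.*

(ii) *If $\nu\in\mathcal W$, a strictly positive HMM realizes $P^{(\nu)}$.*

(iii) *If $\nu\notin\mathcal W$, no HMM realizes $P^{(\nu)}$.*

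PROOF. Put $c^\nu=c(1/\nu,e_\nu,1/2)$ and $P^{(\nu)}=P(c^\nu)$. This has the stated affine form. All entries of $c^\nu$ lie in $(0,1)$, so (i) follows from (S1) and Propositions 4(a) and 5.

Let $\nu\in\mathcal W$. For small $\delta>0$, the point $c^\nu+\delta(c^\nu-c^0)$ equals $c(\rho,e,p)$ for some $(\rho,e,p)$ close to $(1/\nu,e_\nu,1/2)$. By (S1) and Proposition 5, it belongs to $\mathcal C$. So $c^\nu$ lies strictly between a point of $\mathcal C$ and the interior point $c^0$, and is itself interior. Proposition 4(c) gives (ii).

Now let $\nu\notin\mathcal W$, and let $y$ be any stationary process realizing $P^{(\nu)}$. At time $t$, let $V_t$ be the number of failing test links, $X_t$ the indicator that output link 0 agrees, and $\Theta_t$ the proportion of the other output links that agree. Put

$$Z_t=12K(\Theta_t-\tfrac12)+5K(V_t-1).$$

The pair laws give

$$\mathbb EV_t=1,\qquad\mathbb EX_t=1/\nu,\qquad\mathbb EZ_t=e_\nu. \tag{7.1}$$

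No link joins two label nodes, so their values form a white sequence. We use these values to define $Y$ on all intervals. Call $t$ *good* if $V_t\le2$, and *bad* otherwise.

CLAIM 1. *At a good time, $x_t$ is a unit vector and so determines an edge $\omega_t$. The label node has value $\lambda(\omega_t)$, and $X_t=\chi(\omega_t)$ and $Z_t\ge f(\omega_t)$. The edges on an interval of good times form a path. At a bad time, $Z_t\ge4K$.*

Let $t$ be good and fix $(j,k)$. For at least one $h$, neither test in (6.2) has a failing link. By (6.3), $p_{jk}=0$. Hence all equations at time $t$ hold. This gives all assertions about good times except the bound on $Z_t$, and it also gives $\Theta_t=\vartheta(\omega_t,d_t)$.

If $d_t=1$, then (E2) shows that some $z_{jh}$ and some $z_k'$ are nonzero. The two corresponding tests have nonzero totals, so each has a failing link. Thus $V_t\ge2d_t$ in either case, and (6.1) yields $Z_t=f(\omega_t)+5K(V_t-2d_t)\ge f(\omega_t)$. At a bad time, $Z_t\ge-6K+10K$.

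CLAIM 2. *Almost surely, all times are good.*

Let $b$ be the number of bad times in $[1,T]$. The good times form at most $b+1$ intervals $I$. A term of $Y([1,T])$ belongs to none of the $Y(I)$ only if a bad time lies between its two indices, endpoints included. By the choice of $K$,

$$\Bigl|Y([1,T])-\sum_IY(I)\Bigr|\le Kb .$$

Apply (S2) on each $I$. With Claim 1 and $\alpha_\nu\le K$, we obtain

$$\begin{aligned}\sum_{t=1}^TZ_t&\ge4Kb+\alpha_\nu\Bigl(\sum_{t=1}^TX_t-b\Bigr)-\sigma_\nu T-Y([1,T])-Kb-K(b+1)\\&\ge\alpha_\nu\sum_{t=1}^TX_t-\sigma_\nu T-Y([1,T])+K(b-1).\end{aligned}$$

Take expectations. By (7.1), (3.2) and Proposition 2(a), this gives $Te_\nu\ge Te_\nu+K(\mathbb Eb-1)$. So $T\,\mathbb P(0\text{ is bad})\le1$ for every $T$, which proves the claim.

By the two claims, $(\omega_t)$ is a stationary path with white labels. It is a function of a finite sliding window of $y$. If $y$ were an HMM, then $(\omega_t)$ would be one too, contrary to (S3). This proves (iii). $\square$

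THEOREM 2. *There are fixed integers $\ell$ and $q$ for which the following hold.*

(i) *The rational second-moment functions of range $q$ on $\ell$ letters that are realized by some HMM form a complete recursively enumerable set. The same is true for strictly positive HMMs. Both problems remain undecidable for inputs promised to be regular and realized by a stationary process.*

(ii) *Among the regular rational inputs realized by strictly positive HMMs, the least number of states of a realizing HMM is bounded by no computable function of the input length.*

(iii) *The real matrices $(P_1,\ldots,P_q)$ whose second-moment function of range $q$ is realized by an HMM do not form a semialgebraic set.*

PROOF. Apply Theorem 1 to a complete recursively enumerable set $\mathcal W$. This gives the hardness assertions in (i).

For a given $n$, realizability with $n$ states is decidable. Indeed, 1 is an eigenvalue of $A$, so by (2.1) the sequence $P_r-U$ of an HMM satisfies the recurrence given by the characteristic polynomial of $A$. If it vanishes for $q<r\le q+n$, it vanishes for all $r>q$. Only finitely many polynomial conditions remain, and the first-order theory of the real field is decidable [18]. The same applies with strict positivity. Searching over $n$ completes the proof of (i).

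A computable bound as in (ii) would make this search finite for the inputs $P^{(\nu)}$, and would therefore decide $\mathcal W$.

If the set in (iii) were semialgebraic, membership of $\nu$ in $\mathcal W$ would be determined by the signs of finitely many real polynomials in $\nu$ and $2^\nu$. These signs are eventually constant. So $\mathcal W$ would be finite or cofinite, which it is not. $\square$

**8. Discussion.** All the functions $P^{(\nu)}$ have linear innovation representations of dimension at most $q(\ell-1)$, so linear prediction presents no difficulty for them. The undecidability enters only when the linear model is to be replaced by a probabilistic one. Theorem 2(iii) also rules out an analogue of the positive real lemma. No finite system of linear matrix inequalities of size depending only on $\ell$ and $q$, even with auxiliary variables, describes the second moments of HMMs.

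The realizations in Theorem 1(ii) satisfy Conditions A and C of [3], which concern ergodicity and nondegenerate observation noise. We do not impose their Condition B, under which the number of states exceeds the minimal linear dimension by exactly one. With that condition the number of states is known, and the problem is decidable. Theorem 2(ii) shows that without it no computable bound is available, even if the moments are known to come from a strictly positive HMM.

The results concern exact realization. By (6.4), every $P^{(\nu)}$ can be approximated arbitrarily well by strictly positive HMMs. The negative instances lie on the boundary of $\mathcal C$, although neither their entries nor their spectral densities are degenerate. The stationary processes that we construct for them are not ergodic.

Finally, our values of $\ell$ and $q$ are very large. We do not know whether the problem is decidable for binary observations with covariances of finite range.
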